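# The iteration complexity of ACQUIRE: sharp bounds for an inexact iteratively reweighted norm method in TV-based Poisson image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ACQUIRE, the line-search method of di Serafino, Landi and Viola for minimizing a Kullback–Leibler divergence plus a Huber-smoothed total variation over a closed convex set of nonnegative images. Its convergence theorem says that all limit points are minimizers, and gives no rate. General theories give a bound of order $1/k$ whose constant grows at least like the inverse of the smoothing parameter $\mu$. Under the hypotheses of the original theorem, we prove an explicit estimate in which the coefficient of $1/k$ grows only like $\ln(1/\mu)$. We deduce that the dimension-free worst-case number of iterations for relative accuracy $\varepsilon$ is $\Theta(\kappa\ln(1/\varepsilon)+\varepsilon^{-1}\ln\kappa)$. Here $\kappa$ bounds the ratio of the jumps of a solution to $\mu$ and the ratio of its predicted data to the background. We also show that the method solves the unsmoothed problem in $O(\varepsilon^{-1}\ln(1/\varepsilon))$ iterations, and that it converges at the rate $O(\ln k/k)$ uniformly in the image resolution.

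## 1. Introduction

In microscopy, emission tomography and astronomy, images are formed by counting photons, so the data follow Poisson statistics [2]. In the discrete model, an $r\times s$ image is stored in a vector $x\in\mathbb R^n$, $n=rs$, and the data $y\in\mathbb R^m_+$ have mean $Ax+b$. The background satisfies $b>0$, and

$$a_{ij}\ge 0\ \text{ for all } i,j,\qquad \sum_{i=1}^m a_{ij}=1\ \text{ for all } j. \tag{1}$$

The fit to the data is measured by the Kullback–Leibler (KL) divergence

$$D_{KL}(x)=\sum_{j=1}^m\Big(y_j\ln\frac{y_j}{(Ax+b)_j}+(Ax+b)_j-y_j\Big),$$

with $0\ln0=0$. Edges are preserved by adding the total variation [3], $TV(x)=\sum_{i=1}^n\|D_ix\|$. The vector $D_ix\in\mathbb R^2$ contains the two forward differences at pixel $i$, with periodic boundary conditions, and $\|\cdot\|$ is the Euclidean norm. This leads to the problem

$$\min_{x\in\mathcal S}\ G(x):=D_{KL}(x)+\lambda\,TV(x), \tag{2}$$

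where $\lambda>0$ and $\mathcal S\subseteq\mathbb R^n_+$ is nonempty, closed and convex. With $e$ denoting a vector of ones, the usual feasible sets are

$$\mathcal S_1=\mathbb R^n_+,\qquad \mathcal S_2=\{x\in\mathbb R^n_+:\ e^Tx=e^T(y-b)\}.$$

Di Serafino, Landi and Viola [1] replace $TV$ by a Huber-type smoothing $TV_\mu$ and consider

$$\min_{x\in\mathcal S}\ F(x):=D_{KL}(x)+\lambda\,TV_\mu(x). \tag{3}$$

Their method, ACQUIRE, combines a Newton model of $D_{KL}$ with the iteratively reweighted norm (IRN) model of $TV_\mu$ [4]. It minimizes the resulting quadratic inexactly and then performs an Armijo search. Their main theorem [1, Theorem 3] states that limit points exist and solve (3). The whole sequence converges if $F$ is strictly convex [1, Theorem 4].

Rates are known for several related methods. The IRN model is the one used in lagged diffusivity [5], whose convergence for a fixed grid and fixed smoothing is analyzed in [6], and in iteratively reweighted least squares (IRLS). For IRLS on general convex problems, Beck [7] proved a nonasymptotic bound of order $1/(\mu k)$; see also [8]. Inexact variable metric methods have rates $O(1/k)$ or $o(1/k)$, and linear rates under additional growth conditions [9–12]. Their constants involve the Lipschitz constant of the gradient and the extreme eigenvalues of the model Hessians, which for ACQUIRE can be of order $\lambda/\mu$ and $y_j/b_j^2$. Approximating (2) within $\varepsilon$ calls for $\mu$ of order $\varepsilon$, so the general convex estimates give at best $O(\varepsilon^{-2})$ iterations.

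Other results require more structure or a different iteration. IRLS converges globally and linearly in sparse and low-rank recovery under null space properties [13, 14]. Straszak and Vishnoi [15] obtain complexity bounds for basis pursuit by damping IRLS with a steplength that shrinks with the accuracy and the dimension. Grid-independent rates are available for a preconditioned primal-dual method [16] and for over-parameterized gradient methods [17].

Here we determine the worst-case complexity of ACQUIRE itself. Theorem 4 is an explicit estimate that holds for every feasible set and for inexact subproblem solutions, without strict convexity. In it, the factor $1/\mu$ affects only an exponentially decaying transient. With the normalization made precise in Section 5, the number of outer iterations needed for relative accuracy $\varepsilon$ is

$$\Theta\Big(\kappa\ln\frac1\varepsilon+\frac{\ln\kappa}{\varepsilon}\Big), \tag{4}$$

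where $\kappa$ grows like $1/\mu$. Up to logarithms, the product of $1/\mu$ and $1/\varepsilon$ in the earlier bounds thus becomes a sum. We prove that both terms in (4), including their logarithms, are necessary.

Two further results follow. Problem (2) is solved in $O(\varepsilon^{-1}\ln(1/\varepsilon))$ iterations, which is within a logarithm of the iteration count of Nesterov's accelerated smoothing method [18], although ACQUIRE uses no extrapolation. On $\mathcal S_1$ and $\mathcal S_2$, the rate $O(\ln k/k)$ holds uniformly under grid refinement.

The proofs build on several earlier ideas. Our potential is a smoothed version, for vector-valued differences, of the logarithmic potential of [15]. Instead of damping the iteration, we charge the second-order error of the potential to the decrease of $F$. The distinction between small and large Newton steps comes from self-concordant analysis [19]. Comparison with a mollified solution is used in [16], and constructing a convex problem from a prescribed orbit is in the spirit of [20].

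Section 2 collects elementary facts, and Section 3 recalls the method. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Preliminaries

We begin with the KL divergence. For $t>-1$, let $\omega(t)=t-\ln(1+t)$. Integrating $\omega'(t)=t/(1+t)$ gives

$$\frac{t^2}{2\max\{1,1+t\}}\le\omega(t)\le\frac{t^2}{2\min\{1,1+t\}}. \tag{5}$$

Let $x,\,x+d\in\mathbb R^n_+$, $u=Ax+b$ and $\rho_j=(Ad)_j/u_j$. Then

$$D_{KL}(x+d)=D_{KL}(x)+\nabla D_{KL}(x)^Td+\sum_jy_j\,\omega(\rho_j),\qquad d^T\nabla^2D_{KL}(x)\,d=\sum_jy_j\rho_j^2. \tag{6}$$

The $j$th term of $D_{KL}$ is nonnegative and is at least $u_j/2-y_j\ln2$. Hence, by (1),

$$\|x\|_1\le 2D_{KL}(x)+2\|y\|_1\qquad(x\ge0). \tag{7}$$

Next we describe the smoothed total variation. For $v\in\mathbb R^2$, put $|v|_\mu=\max\{\|v\|,\mu\}$ and

$$\phi(v)=\min_{t\ge\mu}\frac12\Big(\frac{\|v\|^2}{t}+t\Big),\qquad TV_\mu(x)=\sum_{i=1}^n\phi(D_ix). \tag{8}$$

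The minimum is attained at $t=|v|_\mu$, so this is the functional used in [1]. The function $\phi$ is convex, continuously differentiable and nondecreasing in $\|v\|$. It satisfies $\nabla\phi(v)=v/|v|_\mu$ and $\|v\|\le\phi(v)\le\|v\|+\mu/2$. Choosing $t=|v|_\mu$ in the formula for $\phi(v+d)$ yields

$$\phi(v+d)\le\phi(v)+\nabla\phi(v)^Td+\frac{\|d\|^2}{2|v|_\mu}. \tag{9}$$

By (7), problems (2) and (3) have compact sublevel sets and hence have solutions. We write $F^*$ for the optimal value of (3).

Finally, the projected gradient $\nabla_{\mathcal S}f(x)$ is the projection of $-\nabla f(x)$ onto the tangent cone of $\mathcal S$ at $x$. Since $-\nabla f(x)-\nabla_{\mathcal S}f(x)$ lies in the normal cone,

$$\nabla f(x)^T(x-z)\le\|\nabla_{\mathcal S}f(x)\|\,\|x-z\|\qquad(x,z\in\mathcal S). \tag{10}$$

## 3. The IRN-based inexact method

Fix $\gamma>0$. Up to an additive constant, the quadratic model of [1] at $x^{(k)}\in\mathcal S$ is

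$$F_k(x)=F(x^{(k)})+\nabla F(x^{(k)})^T(x-x^{(k)})+\tfrac12(x-x^{(k)})^TH_k(x-x^{(k)}),$$

where

$$H_k=\nabla^2D_{KL}(x^{(k)})+\gamma I+\lambda\sum_{i=1}^n\frac{D_i^TD_i}{|D_ix^{(k)}|_\mu}. \tag{11}$$

Let $\bar x^{(k)}$ be the minimizer of $F_k$ on $\mathcal S$.

**Algorithm 1 (ACQUIRE [1]).** Take $x^{(0)}\in\mathcal S$, $\eta,\delta\in(0,1)$ and tolerances $\zeta_k\to0$. For $k=0,1,\dots$:

1. Find $\hat x^{(k)}\in\mathcal S$ such that
$$F_k(\hat x^{(k)})\le F_k(x^{(k)}) \tag{12}$$
and
$$\|\hat x^{(k)}-\bar x^{(k)}\|\le\zeta_k. \tag{13}$$
2. Put $d^{(k)}=\hat x^{(k)}-x^{(k)}$, and let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that
$$F(x^{(k)}+\alpha d^{(k)})\le F(x^{(k)})+\eta\alpha\nabla F(x^{(k)})^Td^{(k)}. \tag{14}$$
3. Put $x^{(k+1)}=x^{(k)}+\alpha_kd^{(k)}$.

A computable substitute for (13), also from [1], is

$$\|\nabla_{\mathcal S}F_k(\hat x^{(k)})\|\le\theta^k\|\nabla_{\mathcal S}F_k(x^{(0)})\|,\qquad\theta\in(0,1). \tag{15}$$

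Our main estimate assumes only (12) in step 1. The accuracy of the inner solver enters through

$$\xi_k(z)=\max\{0,\ \nabla F_k(\hat x^{(k)})^T(\hat x^{(k)}-z)\},\qquad z\in\mathcal S,$$

which vanishes when the subproblem is solved exactly.

We write $\sigma_k=-\nabla F(x^{(k)})^Td^{(k)}$ and $Q_k=(d^{(k)})^TH_kd^{(k)}$. Conditions (12) and (14) then read

$$Q_k\le2\sigma_k,\qquad \eta\alpha_k\sigma_k\le F(x^{(k)})-F(x^{(k+1)}). \tag{16}$$

In particular, $F(x^{(k)})$ is nonincreasing, and the iterates stay in the compact set $\mathcal L=\{x\in\mathcal S:F(x)\le F(x^{(0)})\}$.

## 4. Well-posedness and rate of convergence

The lower bound on the steplength in [1, Theorem 2] is proportional to $\gamma/L$, where $L$ is the Lipschitz constant of $\nabla F$. We first show that nonnegativity of the images gives a bound independent of the problem.

**Theorem 1.** *If (12) holds, the line search terminates and*

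$$\alpha_k\ge\bar\alpha:=\frac{\delta(1-\eta)}{2-\eta}.$$

*Proof.* We omit the index $k$. Since $A\hat x+b>0$, the numbers $\rho_j$ in (6) exceed $-1$. For $\alpha\in(0,1)$, (5) therefore gives $\omega(\alpha\rho_j)\le\alpha^2\rho_j^2/(2(1-\alpha))$. By (6), (9) and $Q\le2\sigma$,

$$F(x+\alpha d)\le F(x)-\alpha\sigma+\frac{\alpha^2Q}{2(1-\alpha)}\le F(x)-\alpha\sigma\Big(1-\frac{\alpha}{1-\alpha}\Big).$$

Thus (14) holds for all $\alpha\le(1-\eta)/(2-\eta)$. Backtracking loses at most a factor $\delta$. ∎

For the values $\eta=10^{-5}$ and $\delta=1/2$ used in [1], the steplength is halved at most twice.

The next lemma provides a potential for a single pixel. For $a,v\in\mathbb R^2$, define

$$\psi(v)=\ln\frac{|v|_\mu}{\mu}+\frac{\|v\|^2}{2|v|_\mu^2},\qquad \Pi_a(v)=\phi(v)-|a|_\mu\,\psi(v)+|a|_\mu\ln\frac{|a|_\mu}{\mu}.$$

**Lemma 2.** *Let $a,v,d\in\mathbb R^2$, $\alpha\in(0,1]$, $M=|a|_\mu$ and $t=|v|_\mu$. Then*

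$$0\le\Pi_a(v)\le\phi(v)+\|a\|\ln(M/\mu). \tag{17}$$

*Moreover, the quantity*

$$\Gamma=\frac{d^T(a-v)}{t}-\big[\phi(a)-\phi(v)-\nabla\phi(v)^T(a-v)\big]$$

*satisfies*

$$\alpha\Gamma\le\Pi_a(v)-\Pi_a(v+\alpha d)+\alpha\Big(\frac M\mu+\frac12\Big)\frac{\|d\|^2}{t}. \tag{18}$$

*Proof.* The upper bound in (17) follows from $\psi\ge0$ and $M\ln(M/\mu)=\|a\|\ln(M/\mu)$. For the lower bound, if $\|v\|\ge\mu$ then

$$\Pi_a(v)=t-M\ln(t/M)-M/2\ge M/2.$$

If $\|v\|<\mu$, then $M\ln(M/\mu)\ge M-\mu$ gives

$$\Pi_a(v)\ge\frac\mu2-\frac{M-\mu}2+M-\mu=\frac M2.$$

The function $\psi$ is continuously differentiable, with $\nabla\psi(v)=v/t^2$. For $v'\in\mathbb R^2$ and $t'=|v'|_\mu$, expanding the squares shows that

$$t^2t'^2\Big\|\frac v{t^2}-\frac{v'}{t'^2}\Big\|^2-\|v-v'\|^2=(t'^2-t^2)\Big(\frac{\|v\|^2}{t^2}-\frac{\|v'\|^2}{t'^2}\Big).$$

The right-hand side is nonpositive, because $t'>t$ forces $\|v'\|=t'$, and $t>t'$ forces $\|v\|=t$. Hence

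$$\|\nabla\psi(v')-\nabla\psi(v)\|\le\frac{\|v'-v\|}{\mu t}.$$

Integrating along the segment from $v$ to $v+\alpha d$ and using (9), we obtain

$$\Pi_a(v+\alpha d)\le\Pi_a(v)+\alpha\nabla\Pi_a(v)^Td+\alpha^2\Big(1+\frac M\mu\Big)\frac{\|d\|^2}{2t}. \tag{19}$$

Now let $p=(v+d)/t$, so that

$$\Gamma=p^Ta-\phi(a)+\phi(v)-\frac{\|v\|^2}{t}-\frac{v^Td}{t}.$$

By (8) and Young's inequality, $p^Ta-\phi(a)\le M(\|p\|^2-1)/2$. Also, $\phi(v)-\|v\|^2/t=\frac t2(1-\|v\|^2/t^2)$. Since $\nabla\Pi_a(v)=v/t-Mv/t^2$, it follows that

$$\Gamma\le\frac{M-t}{2}\Big(\frac{\|v\|^2}{t^2}-1\Big)-\nabla\Pi_a(v)^Td+\frac{M\|d\|^2}{2t^2}.$$

The first term is nonpositive, since either $\|v\|=t$, or $\|v\|<t=\mu\le M$. The last term is at most $(M/\mu)\|d\|^2/(2t)$. Multiplying by $\alpha$ and applying (19) with $\alpha^2\le\alpha$ gives (18). ∎

We compare the iterates with an arbitrary point $z\in\mathcal S$. Set

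$$\kappa(z)=\max_i\frac{|D_iz|_\mu}{\mu},\qquad K(z)=\max_j\frac{(Az+b)_j}{b_j}.$$

Both numbers are at least one. The scale of the problem is measured by the smallest number $V(z)$ such that

$$F(x^{(0)})-F(z)\le V(z),\qquad \lambda TV_\mu(x)+\frac\gamma2\|x-z\|^2\le V(z)\quad\text{for all }x\in\mathcal L\cup\{z\}.$$

By (7), $V(z)$ stays bounded as $\mu\to0$. Let $y_{\min}$ be the smallest positive entry of $y$, with $y_{\min}=\infty$ if $y=0$. For unscaled counts, $y_{\min}\ge1$. Define

$$E(z)=V(z)\,(1+\ln\kappa(z)),\qquad \Lambda(z)=\frac2\eta\max\Big\{\kappa(z),\ \min\Big\{K(z),\frac{8E(z)}{\bar\alpha\,y_{\min}}\Big\}\Big\}. \tag{20}$$

The second entry of the minimum prevents a small background from inflating $\Lambda$. We omit the argument $z$ when it is fixed.

**Lemma 3.** *Assume (12) for all $k$, and fix $z\in\mathcal S$. Put $g_k=F(x^{(k)})-F(z)$ and*

$$P_k=\lambda\sum_{i=1}^n\Pi_{D_iz}(D_ix^{(k)})+\frac\gamma2\|x^{(k)}-z\|^2.$$

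*Then $0\le P_k\le E$ and*

$$\alpha_k(g_k-\xi_k)\le P_k-P_{k+1}+\Lambda\,(g_k-g_{k+1}). \tag{21}$$

*Proof.* By (17), $0\le P_k\le V+\lambda TV(z)\ln\kappa\le E$.

We omit the index $k$ from $x,d,H,\alpha,\sigma$ and $Q$. Since $\nabla F_k(\hat x)=\nabla F(x)+Hd$, the definition of $\xi_k$ gives

$$g_k-\xi_k\le\sigma-Q+\Big\{d^TH(z-x)-\big[F(z)-F(x)-\nabla F(x)^T(z-x)\big]\Big\}. \tag{22}$$

We split the expression in braces according to the three terms of (11).

The TV part is $\lambda$ times a sum of terms $\Gamma$ as in Lemma 2, with arguments $D_iz$, $D_ix$ and $D_id$. In each of them, $M/\mu\le\kappa$.

The part containing $\gamma$ satisfies

$$\alpha\gamma\,d^T(z-x)=\frac\gamma2\big(\|x-z\|^2-\|x+\alpha d-z\|^2+\alpha^2\|d\|^2\big).$$

For the KL part, put $u=Ax+b$, $\rho_j=(Ad)_j/u_j$ and $\pi_j=(A(z-x))_j/u_j$. By (6), this part equals

$$J=\sum_jy_j\big(\rho_j\pi_j-\omega(\pi_j)\big).$$

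Let $Q'=\sum_jy_j\rho_j^2\le Q$. Multiplying (22) by $\alpha$ and using (18), we get

$$\alpha(g_k-\xi_k)\le P_k-P_{k+1}+\alpha Z,\qquad Z=\sigma+(\kappa-\tfrac12)(Q-Q')+J-Q'.$$

By (16), inequality (21) follows whenever $Z\le\eta\Lambda\sigma$. We distinguish three cases.

(a) Suppose that $K\le8E/(\bar\alpha y_{\min})$. Since $1+\pi_j=(Az+b)_j/u_j\le K$, (5) gives $\omega(\pi_j)\ge\pi_j^2/(2K)$. Hence $J\le KQ'/2$, and

$$Z\le\sigma+(\max\{\kappa,K\}-\tfrac12)\,Q\le2\max\{\kappa,K\}\,\sigma=\eta\Lambda\sigma.$$

(b) Suppose that $\rho_j\le1/2$ whenever $y_j>0$. For $\rho\le1/2$,

$$\sup_{\pi>-1}\big(\rho\pi-\omega(\pi)\big)=\omega(-\rho)\le\rho^2,$$

where the inequality comes from (5). Thus $J\le Q'$ and $Z\le2\kappa\sigma\le\eta\Lambda\sigma$.

(c) If neither case applies, then $\Lambda\ge16E/(\eta\bar\alpha y_{\min})$ and $Q\ge y_{\min}/4$. By (16) and Theorem 1, $g_k-g_{k+1}\ge\eta\bar\alpha y_{\min}/8$, so $\Lambda(g_k-g_{k+1})\ge2E$. Inequality (21) now follows directly from $\alpha(g_k-\xi_k)\le V\le E$ and $P_{k+1}-P_k\le E$. ∎

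We can now prove the main estimate.

**Theorem 4.** *Assume (12) for all $k$. For every $z\in\mathcal S$, every integer $T\ge1$ and every $k\ge3T$,*

$$F(x^{(k)})-F(z)\le\frac{V}{\bar\alpha T}\Big(1+\ln\kappa+\Lambda\exp\Big(-\frac{\bar\alpha T}{\Lambda}\Big)\Big)+\max_{T\le j<3T}\xi_j(z). \tag{23}$$

*For $\varepsilon\in(0,1/2]$, the first term on the right is at most $\varepsilon V$ as soon as*

$$T\ge\frac1{\bar\alpha}\max\Big\{\Lambda\ln\frac2\varepsilon,\ \frac{2(1+\ln\kappa)}{\varepsilon}\Big\}. \tag{24}$$

*Proof.* Let $\xi$ be the maximum in (23), and put $\Delta_j=g_j-\xi$. This sequence is nonincreasing, so it suffices to bound $\Delta_{3T}$. We may assume $\Delta_{3T}>0$, so that $\Delta_j>0$ for all $j\le3T$.

Put $W_j=\Lambda\Delta_j+P_j-E$. Lemma 3 and Theorem 1 give

$$W_{j+1}\le W_j-\bar\alpha\Delta_j\qquad(T\le j<3T). \tag{25}$$

Since $P_j\le E$, we have $W_j\le\Lambda\Delta_j$. Hence (25) implies $W_{j+1}\le(1-\bar\alpha/\Lambda)W_j$, where $0<\bar\alpha/\Lambda<1$. As $W_T\le\Lambda V$,

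$$W_{2T}\le\Lambda V\exp(-\bar\alpha T/\Lambda).$$

Summing (25) over $2T\le j<3T$ and using $W_{3T}\ge-E$, we obtain

$$\bar\alpha T\Delta_{3T}\le W_{2T}+E,$$

which proves (23).

Under (24), we have $(1+\ln\kappa)/(\bar\alpha T)\le\varepsilon/2$, $\Lambda/(\bar\alpha T)\le1$ and $\exp(-\bar\alpha T/\Lambda)\le\varepsilon/2$. This gives the last assertion. ∎

The next theorem bounds the last term of (23) under either inner stopping rule. It shows in particular that Theorem 4 contains the convergence theorems of [1].

**Theorem 5.** *Assume (12) for all $k$. Let $z\in\mathcal S$ and $0<\mu\le\mu_0$. There is a constant $C$, independent of $k$ and $\mu$, such that*

$$\xi_k(z)\le C\zeta_k/\mu\ \text{ under (13)},\qquad \xi_k(z)\le C\theta^k/\mu\ \text{ under (15)}.$$

*In both cases $F(x^{(k)})\to F^*$, the iterates have limit points, and all limit points solve (3). If the solution is unique, the whole sequence converges to it.*

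*Proof.* Below, $C$ denotes constants independent of $k$ and $\mu$. By (7) and $TV_\mu\le TV+n\mu_0/2$, the iterates lie in a bounded set independent of $\mu$. Moreover, $\|\nabla F(x^{(k)})\|\le C$ and $\|H_k\|\le C/\mu$.

Since $H_k\succeq\gamma I$, every $x$ with $F_k(x)\le F_k(x^{(k)})$ lies within $2\|\nabla F(x^{(k)})\|/\gamma$ of $x^{(k)}$. Thus $\hat x^{(k)}$ and $\bar x^{(k)}$ are uniformly bounded, and $\|\nabla F_k\|\le C/\mu$ at these points and at $x^{(0)}$.

Under (15), the bound on $\xi_k$ follows from (10). Under (13), it follows from the identity

$$\nabla F_k(\hat x)^T(\hat x-z)=\nabla F_k(\bar x)^T(\bar x-z)+\big(\nabla F_k(\hat x)+H_k(\bar x-z)\big)^T(\hat x-\bar x),$$

whose first term on the right is nonpositive by the optimality of $\bar x$.

Finally, take for $z$ a solution of (3) and let $T\to\infty$ in (23). This gives $F(x^{(k)})\to F^*$. The remaining assertions follow from the compactness of $\mathcal L$. ∎

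Because (23) depends so weakly on $\mu$, it also yields a bound for the unsmoothed problem.

**Theorem 6.** *Fix the data of (2), the starting point, and $\gamma,\eta,\delta,\theta$. For $\varepsilon\in(0,1/2]$, run ACQUIRE with $\mu=\varepsilon/(\lambda n)$ and the inner conditions (12) and (15). There is a constant $C$, independent of $\varepsilon$, such that*

$$G(x^{(k)})-\min_{\mathcal S}G\le\varepsilon\qquad\text{for all }k\ge\frac C\varepsilon\ln\frac1\varepsilon.$$

*Proof.* Let $z$ solve (2). Since $G\le F\le G+\varepsilon/2$, it suffices to obtain $F(x^{(k)})-F(z)\le\varepsilon/2$.

Uniformly in $\varepsilon$, we have $V(z)=O(1)$, $K(z)=O(1)$ and $\kappa(z)=O(1/\varepsilon)$. Hence $\Lambda(z)=O(1/\varepsilon)$. By Theorem 5, the last term of (23) is $O(\theta^T/\varepsilon)$. Both terms of (23) are therefore at most $\varepsilon/4$ once $T\ge C'\varepsilon^{-1}\ln(1/\varepsilon)$, with $C'$ large enough. ∎

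We end this section by letting the resolution grow. Take $r=s=1/h$ and

$$\lambda=\hat\lambda/h,\qquad\mu=h\hat\mu, \tag{26}$$

with $\hat\lambda$ and $\hat\mu$ fixed. Then $h^2F$ discretizes a KL plus Huber-TV functional on the unit square, with parameters $\hat\lambda$ and $\hat\mu$. A solution $x^*$ with a sharp edge has $\kappa(x^*)$ of order $1/h$. The freedom to choose $z$ in Theorem 4 removes this dependence on $h$.

**Theorem 7.** *Assume (26), $m=n$, $Ae=e$, and $\mathcal S=\mathcal S_1$ or $\mathcal S=\mathcal S_2$. Let $B\ge1$ satisfy $h^2F(x^{(0)})\le B$, and $y_j\le B$, $b_j\ge1/B$ for all $j$. Suppose that, for all $k$, (12) holds and*

$$h\,\|\nabla_{\mathcal S}F_k(\hat x^{(k)})\|\le\frac{B}{k+1}.$$

*Then*

$$h^2\big(F(x^{(k)})-F^*\big)\le C\,\frac{\ln k}{k}\qquad(k\ge2),$$

*where $C$ depends only on $B,\hat\lambda,\hat\mu,\gamma,\eta,\delta$, and not on $h$ or $A$.*

*Proof.* All constants below depend only on the listed parameters. By (1), $\|\nabla D_{KL}\|_\infty\le B^2$ on $\mathbb R^n_+$.

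*Step 1: bounds on $\mathcal L$.* Let $i'$ and $i''$ be the forward neighbors of pixel $i$, and put

$$\nu_i(x)=\max\{0,\ x_i-x_{i'},\ x_i-x_{i''}\}\le\|D_ix\|.$$

Let $x\ge0$. By periodicity, each entry of $x$ is at most the mean of its column plus the sum of $\nu_i(x)$ over that column. The same holds for its row. Multiplying these two bounds and summing over all pixels gives

$$\|x\|\le h\|x\|_1+\sum_i\nu_i(x). \tag{27}$$

For $x\in\mathcal L$, we have $h^2\|x\|_1\le4B$ by (7), and $h\,TV(x)\le B/\hat\lambda$ by (26). Thus $h\|x\|\le4B+B/\hat\lambda$.

*Step 2: a uniform bound on a solution $x^*$.* We use Stampacchia's truncation argument. For $t>0$, let $x'=\min\{x^*,te\}$ componentwise, and let $v=x^*-x'$. We claim that

$$\|D_ix^*\|\ge\|D_ix'\|+\nu_i(v). \tag{28}$$

If $v_i=0$, then $\nu_i(v)=0$, and truncation does not increase differences. If $v_i>0$, the vector $c=-D_ix'$ is nonnegative. When $c=0$, we have $D_ix^*=D_iv$ and (28) follows. When $c\ne0$, each positive component of $c$ corresponds to a component of $-D_iv$ equal to $v_i$. The inner product of $-D_ix^*$ with $c/\|c\|$ is then at least $\|c\|+v_i\ge\|c\|+\nu_i(v)$. This proves (28).

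Let $n_t$ be the number of entries of $x^*$ exceeding $t$. By (28) and the properties of $\phi$,

$$TV_\mu(x^*)-TV_\mu(x')\ge\sum_i\nu_i(v)-\frac{\mu n_t}2.$$

The point $x'+h^2\|v\|_1e$ is nonnegative and has the same flux as $x^*$, so it is feasible. It has the same differences as $x'$, and its $\ell^1$ distance from $x^*$ is at most $2\|v\|_1$. The optimality of $x^*$ therefore gives

$$\sum_i\nu_i(v)\le\frac{2B^2}{\lambda}\|v\|_1+\frac{\mu n_t}2.$$

Put $U(t)=h^2\|v\|_1\le4B$ and $a(t)=h^2n_t\le4B/t$. By the Cauchy–Schwarz inequality and (27),

$$U\le\sqrt a\;h\|v\|\le\sqrt a\,\Big[\Big(1+\frac{2B^2}{\hat\lambda}\Big)U+\frac{\hat\mu a}2\Big].$$

For $t\ge t_0:=16B(1+2B^2/\hat\lambda)^2$, this implies $U\le\hat\mu a^{3/2}$. The function $U$ is continuous and piecewise linear, with $U'=-a$ almost everywhere. Hence $(U^{1/3})'\le-\hat\mu^{-2/3}/3$ for almost every $t\ge t_0$ with $U(t)>0$. It follows that

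$$\|x^*\|_\infty\le M:=t_0+3\hat\mu^{2/3}(4B)^{1/3}.$$

*Step 3: choice of $z$.* For $\tau\in(0,1]$, let $\ell=\lceil\tau/h\rceil$. Let $z$ be the average of the $\ell^2$ periodic shifts of $x^*$ by vectors in $\{0,\dots,\ell-1\}^2$. By convexity and shift invariance,

$$z\in\mathcal S,\qquad TV_\mu(z)\le TV_\mu(x^*),\qquad\|z\|\le\|x^*\|.$$

Together with Step 1, this gives $h^2V(z)\le C$. A unit shift changes $x^*$ by at most $TV(x^*)$ in the $\ell^1$ norm, so

$$h^2\big(F(z)-F^*\big)\le2B^2h^2(\ell-1)\,TV(x^*)\le C\tau.$$

The differences of a box average telescope, so $\|D_iz\|\le\sqrt2M/\ell$. Since $Ae=e$, we also have $K(z)\le1+BM$. Consequently,

$$\kappa(z)\le\Lambda(z)\le C_1/\tau.$$

Finally, $\|d^{(j)}\|\le\|x^{(j+1)}-x^{(j)}\|/\bar\alpha$, so Step 1 gives $h\|\hat x^{(j)}-z\|\le C$. By (10), $h^2\xi_j(z)\le C/(j+1)$.

Choose $\tau=C_1\ln T/(\bar\alpha T)$, which lies in $(0,1]$ once $T$ exceeds a constant. Then $\Lambda\le\bar\alpha T/\ln T$, and hence $\Lambda\exp(-\bar\alpha T/\Lambda)\le\bar\alpha/\ln T$. Theorem 4 with $T=\lfloor k/3\rfloor$ proves the assertion for all $k$ above a constant. The other values of $k$ are covered by $h^2F(x^{(k)})\le B$. ∎

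## 5. Worst-case examples

We now show that the iteration count in Theorem 4 has the optimal order. Fix $\eta,\delta\in(0,1)$ and $\gamma\in(0,1]$, and let the subproblems be solved exactly.

In this section $\kappa$ is a given number. Consider all instances of (3), of any size and with any starting point, that have a solution $x^*$ with

$$\kappa(x^*)\le\kappa,\qquad K(x^*)\le\kappa.$$

Let $\mathcal N(\kappa,\varepsilon)$ be the supremum, over these instances and solutions, of the first index $k$ for which

$$F(x^{(k)})-F^*\le\varepsilon V(x^*).$$

**Theorem 8.** *There is a constant $C$, depending only on $\eta$ and $\delta$, such that for all $\kappa\ge4$ and $0<\varepsilon\le2^{-12}$,*

$$\frac1{512}\Big(\kappa\ln\frac1\varepsilon+\frac{\ln\kappa}\varepsilon\Big)\le\mathcal N(\kappa,\varepsilon)\le C\Big(\kappa\ln\frac1\varepsilon+\frac{\ln\kappa}\varepsilon\Big).$$

*The lower bound already holds for instances with $A=I$ and $y=e$, for which $F$ is strictly convex.*

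*Proof.* The upper bound follows from (24), since $\Lambda(x^*)\le2\kappa/\eta$. The two subsections below prove that

$$\mathcal N(\kappa,\varepsilon)\ge\frac{\ln\kappa}{256\,\varepsilon} \tag{29}$$

and that

$$\mathcal N(\kappa,\varepsilon)\ge\frac{\kappa}{192}\ln\frac1\varepsilon\qquad\text{if }\varepsilon\ge1/\kappa. \tag{30}$$

The function $t/\ln t$ is increasing for $t\ge4$. Hence $\varepsilon^{-1}\ln\kappa$ is the larger of the two terms when $\varepsilon\le1/\kappa$, and $\kappa\ln(1/\varepsilon)$ is the larger when $\varepsilon\ge1/\kappa$. The lower bound follows. ∎

Both examples use images with one column and $\lambda=1/8$.

### 5.1. Lower bound for a slowly forming edge

Let $\tau=16\varepsilon\le1/256$. Take $n=2$, $\mathcal S=\mathcal S_1$, $A=I$, $y=e$, and

$$b=(4/5-\tau,\ 2),\qquad\mu=\tau/\kappa,\qquad x^{(0)}=(\mu,0).$$

For $t\in[\mu,\tau]$, the function $f(t)=F(t,0)$ satisfies

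$$f'(t)=\frac54-\frac1{t+b_1},\qquad 1<f''(t)=\frac1{(t+b_1)^2}<2,$$

and $\partial_2F(t,0)=1/4$. Since $f'(\tau)=0$, the solution is $x^*=(\tau,0)$. It has $\kappa(x^*)=\kappa$ and $K(x^*)\le2$.

We first bound $V(x^*)$. We have $F(x^{(0)})-F^*\le\tau^2$. At feasible points within distance $5\tau$ of $x^*$, we have $\nabla^2D_{KL}\succeq I/9$, and hence $F(x)-F^*\ge\|x-x^*\|^2/18$. This exceeds $\tau^2$ at distance $5\tau$, so by convexity $\mathcal L$ lies in that ball. On $\mathcal L$, therefore,

$$\lambda TV_\mu(x)\le\tfrac14\max\{|x_1-x_2|,\mu\}\le\tfrac32\tau,\qquad\tfrac\gamma2\|x-x^*\|^2\le\tfrac12\tau.$$

Thus $V(x^*)\le2\tau$.

Now suppose that $x^{(k)}=(t,0)$ with $t\in[\mu,\tau]$, and put

$$d=\frac{-f'(t)}{f''(t)+\gamma+1/(4t)}.$$

As $f''$ is decreasing, $0\le-f'(t)\le f''(t)(\tau-t)$. Hence $0\le d\le\min\{\tau-t,\ 8\tau t\}$.

At $(t+d,0)$, the first partial derivative of $F_k$ vanishes and the second equals $1/4-d/(4t)>0$. This point is therefore $\bar x^{(k)}$. By induction, $x^{(k)}=(t_k,0)$ with $t_k\in[\mu,\tau]$ and $t_k\le\mu\exp(8\tau k)$.

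For $k\le\ln(\kappa/2)/(8\tau)$, we get $t_k\le\tau/2$, and so

$$F(x^{(k)})-F^*>\tau^2/8\ge\varepsilon V(x^*).$$

Since $\ln(\kappa/2)\ge\frac12\ln\kappa$, this proves (29).

### 5.2. Lower bound for oscillating edges

In this example the solution has jumps of size $\kappa\mu$, while the corresponding jumps of the iterates oscillate between $\mu$ and $2\mu$. We prescribe the orbit first, and then construct a polytope on which ACQUIRE follows it.

Let $1/\kappa\le\varepsilon\le2^{-12}$. Put $\vartheta=1-24/\kappa$ and $\beta_k=\vartheta^k$. Let $N\ge1$ be the largest integer with $\beta_N^2\ge64\varepsilon$. From $24/\kappa\le\ln(1/\vartheta)\le48/\kappa$ and $64\varepsilon\le\sqrt\varepsilon$, we obtain

$$N+1\ge\frac\kappa{192}\ln\frac1\varepsilon,\qquad N\le\kappa^2,\qquad\beta_N\ge\frac8{\sqrt\kappa}\ge\frac{96}\kappa. \tag{31}$$

Set $R=6\kappa^2$, $q=\lceil\kappa R^4\rceil$ and $p=2q+N$.

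For each $k$ in the index set $\mathcal I=\{0,\dots,N\}\cup\{*\}$, we define a vector $t^k\in[1,\infty)^p$ and a number $g_k$.

- The first $2q$ entries of $t^k$ form $q$ copies of one pair. This pair is $(1+\beta_k,1)$ for even $k$, $(1,1+\beta_k)$ for odd $k$, and $(\kappa,\kappa)$ for $k=*$.
- The last $N$ entries are counters, which will prevent the method from skipping ahead. Counter $j\in\{1,\dots,N\}$ equals $1$ if $k<j$ or $k=*$. It equals $R^2$ if $k=j$, and $R^3$ if $j<k\le N$.
- We set $g_k=q\kappa\beta_k^2/8$ for $0\le k\le N$, and $g_*=0$.

Note that $e^Tt^k\le2q\kappa+NR^3\le3q\kappa$ for all $k\in\mathcal I$.

**Lemma 9.** *For $1\le k\le N$ and $l\in\mathcal I\setminus\{k\}$,*

$$\Omega_{kl}:=g_l-g_k+\sum_{i=1}^p\Big(\frac{t^k_i}{t^{k-1}_i}-1\Big)(t^l_i-t^k_i)>0.$$

*Proof.* Write $\Omega_{kl}=q\,\Omega'+\Omega''$. Here $\Omega'$ is $(g_l-g_k)/q$ plus the contribution of one pair, and $\Omega''$ is the contribution of the counters.

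For a pair, the two factors $t_i^k/t_i^{k-1}-1$ are $\beta_k$ and $-\beta_{k-1}/(1+\beta_{k-1})$. For the counters, the only nonzero factors are $R^2-1$ for counter $k$ and, if $k\ge2$, $R-1$ for counter $k-1$.

Suppose first that $k<l\le N$. Then $\Omega'\ge-\kappa/8-2\ge-\kappa$, while

$$\Omega''=(R^2-1)(R^3-R^2)\ge\tfrac38R^5=\tfrac94\kappa^2R^4>\kappa q.$$

Hence $\Omega_{kl}>0$.

In the remaining cases, $l<k$ or $l=*$, and

$$\Omega''\ge-(R^2-1)^2-(R-1)(R^3-1)\ge-2R^4.$$

By (31), $q\beta_N^2\ge64R^4$, so it suffices to show that $\Omega'\ge\beta_N^2$.

If $l<k$, then $\kappa(\beta_l^2-\beta_k^2)/8\ge\kappa(1-\vartheta)\beta_l^2/8=3\beta_l^2$. Thus

$$\Omega'\ge3\beta_l^2-\beta_k^2-\beta_{k-1}\beta_l\ge\beta_l^2\ge\beta_N^2.$$

If $l=*$, we use (31) to bound the sum of the two factors of a pair:

$$\beta_k-\frac{\beta_{k-1}}{1+\beta_{k-1}}=\frac{\beta_{k-1}^2}{1+\beta_{k-1}}-\frac{24\beta_{k-1}}\kappa\ge\frac{\beta_{k-1}^2}4\ge\frac{\beta_k^2}4.$$

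It follows that

$$\Omega'\ge-\frac{\kappa\beta_k^2}8+\frac{(\kappa-1)\beta_k^2}4-\beta_k^2=\frac{\kappa-10}8\,\beta_k^2\ge\beta_N^2.\qquad∎$$

We now turn the vectors $t^k$ into images with $n=2p$ pixels. For $k\in\mathcal I$, let

$$c_k=\frac1p\Big(3q\kappa+\frac{g_k}4-\frac34e^Tt^k\Big)\ge0,$$

and define $z^k\in\mathbb R^n_+$ by

$$z^k_{2i-1}=\mu(c_k+t_i^k),\qquad z^k_{2i}=\mu c_k\qquad(1\le i\le p).$$

Take

$$\mathcal S=\operatorname{conv}\{z^k:k\in\mathcal I\},\qquad x^{(0)}=z^0,\qquad A=I,\qquad y=e,\qquad b=2e.$$

We let $\mu\to0$, keeping the $t^k$, $g_k$ and $c_k$ fixed.

Every point of $\mathcal S$ has the same alternating form, with heights $t_i\ge1$. Each height produces two differences of norm $\mu t_i\ge\mu$. Hence $\lambda TV_\mu=\frac\mu4\sum_it_i$ is affine on $\mathcal S$. Also, $\nabla D_{KL}=e/2+O(\mu)$ and $\nabla^2D_{KL}+\gamma I=O(1)$ on $\mathcal S$. By the choice of $c_k$, we obtain, uniformly for $x\in\mathcal S$ and $k,l\in\mathcal I$,

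$$\nabla F(x)^T(z^l-z^k)=\frac\mu4(g_l-g_k)+O(\mu^2),\qquad F(z^l)-F(z^k)=\frac\mu4(g_l-g_k)+O(\mu^2). \tag{32}$$

If $x^{(k-1)}=z^{k-1}$, then (11) and (32) give

$$\nabla F_{k-1}(z^k)^T(z^l-z^k)=\frac\mu4\,\Omega_{kl}+O(\mu^2).$$

By Lemma 9, this is positive for every $l\ne k$ when $\mu$ is small. Thus $z^k$ minimizes $F_{k-1}$ on $\mathcal S$. Since $g_k<g_{k-1}$ and $\eta<1$, (32) also shows that the unit step satisfies (14) for small $\mu$. Only finitely many strict inequalities are involved, so for all sufficiently small $\mu$,

$$x^{(k)}=z^k\qquad(0\le k\le N).$$

For small $\mu$, (32) also gives $\nabla F(z^*)^T(z^l-z^*)>0$ for $l\ne*$. Hence $x^*=z^*$ is the solution. It satisfies $\kappa(x^*)=\kappa$, $K(x^*)\le2$ and

$$V(x^*)\le\tfrac34\mu q\kappa+O(\mu^2)\le\mu q\kappa.$$

For $0\le k\le N$ and $\mu$ small, we conclude that

$$F(x^{(k)})-F^*=\frac{\mu q\kappa\beta_k^2}{32}+O(\mu^2)>\frac{\mu q\kappa\beta_k^2}{64}\ge\varepsilon V(x^*).$$

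Thus $\mathcal N(\kappa,\varepsilon)\ge N+1$, and (30) follows from (31).

## 6. Conclusions

We have strengthened the convergence theorem for ACQUIRE to an explicit estimate under the same hypotheses, and we have determined the dimension-free worst-case iteration count up to a constant factor. After a transient, the smoothing parameter costs only a logarithm. This yields $O(\varepsilon^{-1}\ln(1/\varepsilon))$ iterations for the unsmoothed problem, and a rate that does not deteriorate under grid refinement.

All bounds count outer iterations of the method with the monotone line search (14). They do not include the work of the inner solver. The term $\varepsilon^{-1}\ln\kappa$ is already necessary for two pixels with nonnegativity constraints. The example for the term $\kappa\ln(1/\varepsilon)$ uses a specially constructed polytope whose dimension is polynomial in $\kappa$. We make no claim that this term is necessary in fixed dimension or on $\mathcal S_1$ and $\mathcal S_2$, or that the rate in Theorem 7 is optimal.
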